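# Sequential Insertion for Hard-sphere Models: Sharp Limits of Acceptance-Rejection Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the importance sampling based acceptance-rejection method of Moka, Juneja and Mandjes can be improved. That method inserts hard spheres one at a time and then accepts or rejects the ordered list of centers. We consider spheres of equal radius $r/\lambda^\eta$ on the $d$-dimensional unit torus, where the intensity $\lambda$ increases to infinity and $\eta d\ge1$. An insertion rule has *reach* $\ell$ if it is uniform over the locations at least $\ell$ diameters away from all existing centers; it is otherwise arbitrary. For every fixed $\ell\ge1$, the logarithm of the optimal expected number of iterations is of order $\lambda^{1-(2\lfloor \ell/2\rfloor+1)(\eta d-1)}$. Thus the order improves only at even values of the reach. For $\ell=1$ and $\eta d>1$ we find the exact constant, which involves the optimal sphere packing density. Approximate sampling obeys the same law with half the reach. For $\eta d=1$ and small $r$, a reach of order $\log\lambda$ is necessary and sufficient for polynomially many iterations.

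## 1 Introduction

The hard-sphere model is a Poisson process of spheres conditioned to have no overlaps. Naive acceptance-rejection (AR) samples it perfectly, but slowly unless overlaps are rare. Moka, Juneja and Mandjes [15] combine AR with importance sampling (IS). They place each sphere uniformly in the region left free by the earlier ones, and remove the resulting bias with one final rejection step. For radius $r/\lambda^\eta$ and $1<\eta d<2$, their bound on the expected number of iterations has the same form $\exp(\Theta(\lambda^{2-\eta d}))$ as the cost of naive AR, with a smaller constant.

Their framework also allows any partition of the configuration space, with a different IS measure on each part. This paper finds how much can be gained from better bounds on the likelihood ratio, better partitions, and insertion rules that respond to nearby spheres.

**Literature Review:** Uniform insertion is known as random sequential adsorption. Widom [19] observed that it does not produce the equilibrium distribution. Insertion at rates that depend on nearby particles is called cooperative sequential adsorption; see [5]. Upper bounds on the cost of correcting uniform insertion by rejection are given in [15]. We know of no earlier lower bound that holds over a class of insertion rules.

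Other perfect samplers include dominated coupling from the past [13, 10], partial rejection sampling [8, 16], stitching [11], and an algorithm based on strong spatial mixing [1]. See [7] for recent results on mixing. Several of these methods run in nearly linear time at small constant density. They revise or resample parts of a configuration, so our lower bounds do not apply to them.

**Our Contributions:** All results concern equal radii on the torus. As in [15], likelihood ratios are those of the ordered list of centers. We measure cost by the expected number of iterations.

- For uniform insertion and $\eta d>1$, the optimal cost over all partitions, bounds and stopping rules has logarithm asymptotic to $\frac{\gamma r^d}{2}(2^d-1/\Delta_d)\lambda^{2-\eta d}$. Here $\gamma$ is the volume of the unit ball and $\Delta_d$ is the optimal packing density. The bound in [15] has $1$ in place of $1/\Delta_d$.

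- Our main result gives the order of the logarithm of the optimal cost for every fixed reach and every $\eta d\ge1$. An explicit local rule of reach $2$ extends the range of bounded cost from $\eta d\ge2$ to $\eta d\ge4/3$. No rule of reach less than $4$ extends it further. For $\eta d=1$, every fixed reach has exponential cost, for every $r>0$.

- We solve the same problem for approximate sampling. The best Bhattacharyya distance at reach $\ell$ has the same order as the logarithm of the best cost at reach $2\ell$.

- For $\eta d=1$ and small $r$, the least reach that permits polynomial cost is $\Theta(\log\lambda)$.

**Organization:** Section 2 defines the model and the insertion rules. Sections 3, 4 and 5 treat uniform insertion, fixed reach and growing reach, respectively. Section 6 concludes. The proofs are in Appendix A.

## 2 Hard-sphere Model and Insertion Rules

**Notation:** We write $|A|$ for Lebesgue measure, $B(x,s)$ for an open ball, and $\gamma$ for the volume of the unit ball in $\mathbb R^d$. The parameters $d\ge1$, $r>0$ and $\eta\ge1/d$ are fixed, and $\lambda$ is large. The positive constants $c,C$ may change from line to line and may depend on any fixed parameter.

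**Hard-sphere Model:** Rescale the unit torus so that the spheres have diameter one. It becomes a torus $\mathbb T$ of side $L=\lambda^\eta/(2r)$ and volume $V=L^d$. The intensity per unit volume is
$$z=\lambda/V=(2r)^d\lambda^{1-\eta d}\le z_0:=(2r)^d .$$
Since $z$ is a constant times a power of $\lambda$, terms of size $e^{-c\lambda}$ are negligible compared with any fixed power of $z$.

For a list $X=(x_1,\dots,x_n)$ of points, $X_i$ is its prefix of length $i$, and $Xx$ is the list with $x$ appended. A list is *acceptable* if all distances between its points are at least $1$. The hard-sphere model, listed in uniformly random order, has density
$$\mu(X)=\frac{z^n}{n!\,\Xi}$$
on acceptable lists of length $n\ge0$. Here $\Xi=e^\lambda\mathcal P(\lambda)$, where $\mathcal P(\lambda)$ is the non-overlapping probability of [15]. An integral over lists includes a sum over their length. For $\ell\ge1$ put
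$$I_\ell(X)=\{x\in\mathbb T:\operatorname{dist}(x,X)\ge\ell\},\qquad F(X)=I_1(X).$$
Thus $F(X)$ is the non-blocking region.

**Insertion Rules:** An insertion rule starts from the empty list. Given the current list $X$, it stops with probability $q(\partial|X)$, or appends a point with density $q(x|X)$. These measurable functions satisfy $q(\partial|X)+\int q(x|X)\,dx\le1$, and any missing mass aborts the attempt. The proposal density is
$$Q(X)=g(X)\,q(\partial|X),\qquad g(X)=\prod_{i=1}^n q(x_i|X_{i-1}).$$
The rule has **reach** $\ell$ if $q(\cdot|X)$ is constant on $I_\ell(X)$ for every acceptable $X$. The constant, the density outside $I_\ell(X)$ and the stopping probability may depend on all of $X$ in any way.

An AR algorithm with proposal $Q$ and output law $\mu$ can have acceptance probability $P_{\rm acc}$ if and only if $P_{\rm acc}\,\mu\le Q$ almost everywhere. We therefore define
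$$N_\ell(\lambda)=\inf_Q\ \operatorname*{ess\,sup}_{\mu}\frac{\mu}{Q},\qquad H_\ell(\lambda)=\inf_Q\Big(-\log\int\sqrt{\mu Q}\Big),$$
with both infima over rules of reach $\ell$. The first is the optimal expected number of iterations. The second is the optimal Bhattacharyya distance. The best total variation distance from $\mu$ tends to $0$ if and only if $H_\ell\to0$, and to $1$ if and only if $H_\ell\to\infty$.

Both quantities are non-increasing in $\ell$, and
$$2H_\ell\le\log N_\ell\le\lambda. \tag{1}$$
The first inequality holds because $Q\ge\mu/N$ implies $\int\sqrt{\mu Q}\ge N^{-1/2}$. The second follows from naive AR.

**Remark 1** (Partitions)**.** A mixture of rules of reach $\ell$ has reach $\ell$. Indeed, its insertion density given $X$ is an average of those of the components, with weights that depend only on $X$. So lower bounds on $N_\ell$ apply to Algorithm 2 of [15] with any partition, whenever each IS measure has reach $\ell$. Naive AR, Algorithm 3 of [15] and its grid based version all have reach $1$.

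## 3 Uniform Insertion

Algorithm 3 of [15] draws $n$ with probability proportional to $\lambda^n\sigma_n/n!$ and inserts $n$ spheres uniformly. Here $\sigma_n$ is an upper bound on the likelihood ratio $\prod_{i<n}(|F(X_i)|/V)$. Let $\Delta_d$ be the largest fraction of $\mathbb R^d$ that a packing of equal balls can cover.

**Theorem 1.** *For equal radii on the torus, the likelihood ratio of uniform insertion is at most*
$$\sigma_n=\prod_{i=0}^{n-1}\Big(1-\frac{i\,\gamma r^d}{\Delta_d\,\lambda^{\eta d}}\Big)^+ . \tag{2}$$
*If $\eta d>1$, then*
$$\lim_{\lambda\to\infty}\frac{\log N_1(\lambda)}{\lambda^{2-\eta d}}=\frac{\gamma r^d}{2}\Big(2^d-\frac1{\Delta_d}\Big),$$
*and uniform insertion with the bounds (2) attains this limit.*

For $d=2$, the factor in parentheses is $4$ for naive AR, $3$ in the bound of [15], and $4-\sqrt{12}/\pi\approx2.897$ at the optimum. For $d=1$ the bound of [15] is already optimal. In general, finding the best constant is equivalent to finding $\Delta_d$.

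## 4 Rules of Fixed Reach

### 4.1 Algorithm

For $Y=(y_1,\dots,y_m)$, join two points when their distance is less than $1$. Let $u(Y)$ be the absolute value of $\sum_G(-1)^{e(G)}$, where $G$ runs over the connected spanning subgraphs and $e(G)$ is the number of edges. Define
$$K_m(x|X)=\frac1{m!}\int_{F(X)^m}u(Y)\,\mathbf 1\{Y\text{ meets }B(x,1)\}\,dY .$$
For example, $K_1(x|X)=|B(x,1)\cap F(X)|$. For an integer $k\ge1$, a number $w\ge0$ and $t\in[0,1]$, put
$$b_t(x|X)=z\,\mathbf 1\{x\in F(X)\}\exp\Big(w+\sum_{m=1}^k\big(-(1-t)z\big)^mK_m\big(x\,|\,X\cap B(x,k)\big)\Big). \tag{3}$$
This rate is translation invariant and depends only on the centers within distance $k$ of $x$.

**Algorithm 1** IS Based AR Method with Reach $k$

1. Start from the empty list. During $t\in[0,1]$, append $x$ to the current list $X(t)$ at rate $b_t(x|X(t))\,dx$. Let $x_1,\dots,x_n$ be the points and $t_1<\dots<t_n$ their times.
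2. Compute $W=z^n\exp\big(\int_0^1\!\int b_t(x|X(t))\,dx\,dt\big)\big/\prod_j b_{t_j}(x_j|X_{j-1})$.
3. Return the list with probability $W/M$, where $M$ is a fixed upper bound on $W$. Otherwise, start again.

**Proposition 1.** *Suppose that $\vartheta:=e\gamma z\le1/2$. Step 1 defines a rule of reach $k$, and Algorithm 1 returns a sample from $\mu$ after $M/\Xi$ iterations on average. Furthermore:*

*(a) If $k$ is even and $w=4(k+1)^d\vartheta^{k+1}\le1$, then $W\le\Xi e^{8\lambda w}$. In particular, $\log N_k\le8\lambda w$.*

*(b) For every fixed $k$, the choice $w=0$ gives $H_k\le C\lambda z^{2k+1}$.*

**Remark 2** (Choice of $M$)**.** The value of $\Xi$ is not needed. The first $k+1$ terms of the series (4) below give $\log\Xi$ to within $2\lambda\vartheta^{k+1}$. In case (a) they therefore give a valid $M\le\Xi e^{10\lambda w}$. We count iterations only, and make no claim about the cost of evaluating the integrals.

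### 4.2 Expected Number of Iterations

**Theorem 2.** *For equal radii on the torus, $\eta d\ge1$, any $r>0$ and any fixed real $\ell\ge1$,*
$$\log N_\ell(\lambda)=\Theta\big(\lambda z^{2\lfloor\ell/2\rfloor+1}\big)=\Theta\big(\lambda^{1-(2\lfloor\ell/2\rfloor+1)(\eta d-1)}\big).$$

**Remark 3** (Role of parity)**.** Under $\mu$, an existing center affects the next one through the spheres that are yet to be placed. At distances between $k$ and $k+1$ the effect has order $z^k$. It is attractive for odd $k$ and repulsive for even $k$; the case $k=1$ is the depletion attraction of [2]. Ignoring an attraction makes the proposal too small near existing centers, and the worst list pays order $z^k$ at every step. Ignoring a repulsion only wastes proposals on a fraction $O(z)$ of the torus, at a cost of order $z^{k+1}$ per step.

### 4.3 Comparison with Approximate Sampling

**Theorem 3.** *Under the assumptions of Theorem 2,*
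$$H_\ell(\lambda)=\Theta\big(\lambda z^{2\lfloor\ell\rfloor+1}\big).$$
*Consequently $\log N_{2\ell}=\Theta(H_\ell)$.*

Within the range $\eta d\ge1$, the two theorems give the following thresholds.

| Reach $\ell$ | $[1,2)$ | $[2,3)$ | $[3,4)$ | $[4,5)$ | $[5,6)$ |
|---|---|---|---|---|---|
| $N_\ell$ is bounded iff $\eta d\ge$ | $2$ | $4/3$ | $4/3$ | $6/5$ | $6/5$ |
| $H_\ell\to0$ iff $\eta d>$ | $4/3$ | $6/5$ | $8/7$ | $10/9$ | $12/11$ |

For $k=1$ and $w=0$, the rate (3) is constant on $F(X)$. So for $4/3<\eta d<2$, suitably stopped uniform insertion is within $o(1)$ of $\mu$ in total variation. Yet removing this error by rejection takes $\exp(\Theta(\lambda^{2-\eta d}))$ iterations at best.

## 5 Rules of Growing Reach

When $\eta d=1$, Theorem 2 gives exponential cost for every fixed reach. At low density we can say how fast the reach must grow.

**Theorem 4.** *For each $d$ there is $r_*>0$ such that the following holds for equal radii on the torus, with $\eta d=1$ and $0<r\le r_*$. If $\ell\ge2\log\lambda$, then $N_\ell(\lambda)\to1$. On the other hand, for every $\xi\in(0,1)$ there is $c>0$ such that*
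$$\log N_\ell(\lambda)\ge H_\ell(\lambda)\ge\lambda^{1-\xi}$$
*for all large $\lambda$ and all $1\le\ell\le c\log\lambda$.*

## 6 Conclusion

For equal radii on the torus and $\eta d\ge1$, we found the order of the optimal exponent of insertion based AR at every fixed reach. With uniform insertion, better partitions and bounds change only its constant. For $\eta d>1$, its order improves exactly when the reach passes an even integer.

We have not treated random radii, boundary effects or $\eta d<1$. Our lower bounds also do not cover algorithms whose output is correct only after its order is forgotten. Whether logarithmic reach is necessary at every constant density remains open.

## Appendix A Proofs

For an acceptable $X$, let $Z_m(X)$ be the measure of the set of acceptable $m$-tuples in $F(X)$, with $Z_0=1$. Put
$$\Xi_a(X)=\sum_{m\ge0}\frac{a^m}{m!}Z_m(X),\qquad p_a(x|X)=\frac{\Xi_a(Xx)}{\Xi_a(X)}\quad(x\in F(X)),$$
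and let $p_a=0$ off $F(X)$. Then $\Xi=\Xi_z(\varnothing)$. The definitions give $e^{-\gamma a}\le p_a\le1$ on $F(X)$, and $\frac{d}{da}\log\Xi_a(X)=\int p_a(x|X)\,dx$.

Under $\mu$, the ratio of the probabilities of $n+1$ points and of $n$ points is at most $\lambda/(n+1)$. Hence the number of points is stochastically dominated by $\mathrm{Poi}(\lambda)$.

The first lemma is standard. See [18] for the expansion and [17] for its coefficients.

**Lemma 1** (Cluster expansion)**.** *If the graph of $Y$ is connected, then $u(Y)$ lies between $1$ and its number of spanning trees. Otherwise $u(Y)=0$. For $0\le e\gamma a<1$,*
$$\log\Xi_a(X)=-\sum_{m\ge1}\frac{(-a)^m}{m!}\int_{F(X)^m}u(Y)\,dY, \tag{4}$$
*and the series converges absolutely.*

Subtracting two instances of (4) gives, for $x\in F(X)$,
$$\log p_a(x|X)=\sum_{m\ge1}(-a)^mK_m(x|X). \tag{5}$$

**Lemma 2.** *We have $0\le K_m(x|X)\le(e\gamma)^m$. This coefficient does not increase when points are added to $X$, and it depends on $X$ only through $X\cap B(x,m+1)$. If $\operatorname{dist}(x,X)\le s<m+1$, then*
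$$K_m(x|\varnothing)-K_m(x|X)\ge c(d,m,s)>0.$$

*Proof.* Choose a point of $Y$ that lies in $B(x,1)$, and choose a spanning tree. Cayley's formula gives $K_m\le m^{m-1}\gamma^m/m!\le(e\gamma)^m$. Monotonicity holds because $u\ge0$. A connected $Y$ that meets $B(x,1)$ lies in $B(x,m)$, which proves locality.

For the last claim, take $y\in X$ within distance $s$ of $x$. Place $m$ equally spaced points between $x$ and $y$, and move each by less than $\frac12(1-\frac{s}{m+1})$. Every resulting $Y$ is connected and meets both $B(x,1)$ and $B(y,1)$. It contributes to $K_m(x|\varnothing)$ but not to $K_m(x|X)$. ∎

We next write $\mu$ itself as an insertion rule. Let $X$ be acceptable, of length $i$. The density of $X$ as a prefix under $\mu$ is
$$f(X)=\sum_{m\ge0}\frac{z^{i+m}Z_m(X)}{(i+m)!\,\Xi}. \tag{6}$$
So $\mu$ is generated by $\kappa(x|X)=f(Xx)/f(X)$ and $\kappa(\partial|X)=\mu(X)/f(X)$, where $f=0$ on unacceptable lists.

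Let $\pi_X$ be the probability density on $[0,1]$ proportional to $t^i\,\Xi_{(1-t)z}(X)$, and put
$$\bar p_X(x)=\int_0^1p_{(1-t)z}(x|X)\,\pi_X(t)\,dt .$$
The identity $\int_0^1t^i(1-t)^m\,dt=i!\,m!/(i+1+m)!$ shows that $f(Xx)$ is proportional to $\bar p_X(x)$. Hence, when $|F(X)|>0$,
$$\kappa(x|X)=A(X)\,\bar p_X(x),\qquad A(X)=\frac{1-\kappa(\partial|X)}{\int\bar p_X}\ge\frac{1-\kappa(\partial|X)}{V}. \tag{7}$$

Write $\Lambda=z|F(X)|$ and $\tau=\tau(X)=i/\Lambda$. The bounds on $p_a$ give
$$\Lambda\Big(\frac\tau t-1\Big)\le\frac{d}{dt}\log\pi_X(t)\le\Lambda\Big(\frac\tau t-e^{-\gamma(1-t)z}\Big). \tag{8}$$

**Lemma 3.** *Fix $\theta\in(0,1)$ and $\varepsilon\in(0,1/5]$, and let $\varepsilon'=\varepsilon/(2+2\gamma z_0)$. Suppose that $|F(X)|\ge\theta V$ and $\tau(X)\le1-\varepsilon$. Then*
$$\kappa(\partial|X)\le e^{-c\lambda}\quad\text{and}\quad\pi_X([1-\varepsilon',1])\le1/2 .$$
*If also $\tau(X)\ge1-2\varepsilon$, then $\pi_X([0,1-4\varepsilon])\le e^{-c\lambda}$.*

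*Proof.* Note that $\Lambda\ge\theta\lambda$. Keep only the term $m=\lfloor\varepsilon'\Lambda\rfloor$ in (6), and use $Z_m(X)\ge(|F(X)|-m\gamma)^m$. This gives
$$\kappa(\partial|X)\le\Big(\frac{i+m}{\Lambda-m\gamma z}\Big)^m\le\Big(\frac{1-\varepsilon+\varepsilon'}{1-\gamma z_0\varepsilon'}\Big)^m\le(1-\varepsilon/2)^m .$$

For $t\ge1-2\varepsilon'$ we have $te^{-\gamma(1-t)z}\ge1-\varepsilon\ge\tau$. By (8), $\pi_X$ is non-increasing on $[1-2\varepsilon',1]$, which proves the second claim.

If $\tau\ge1-2\varepsilon$, then (8) gives $(\log\pi_X)'\ge\varepsilon\theta\lambda$ on $(0,1-3\varepsilon]$. Thus $\pi_X(t)\le e^{-\varepsilon^2\theta\lambda}\pi_X(t+\varepsilon)$ for $t\le1-4\varepsilon$. Integrating proves the last claim. ∎

For fixed $\ell\ge1$, let $k=\lfloor\ell\rfloor$ and $\ell'=(\ell+k+1)/2$. Define two subsets of $I_\ell(X)$:
$$S_1(X)=\{x:\ell\le\operatorname{dist}(x,X)<\ell'\},\qquad S_2(X)=I_{k+1}(X).$$
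Given $\theta$ and $\varepsilon$, call $X$ *late* if $|F(X)|\ge\theta V$ and $1-2\varepsilon\le\tau(X)\le1-\varepsilon$. For late lists the remaining intensity $(1-t)z$ is typically small, even when $z$ is large.

**Lemma 4.** *There is $\varepsilon\in(0,1/5]$, depending only on $d,\ell,z_0$, such that for each fixed $\theta$ and every late $X$,*
$$(-1)^{k-1}\big(\bar p_X(x)-\bar p_X(y)\big)\ge cz^k\qquad\text{for all }x\in S_1(X),\ y\in S_2(X).$$

*Proof.* By Lemma 2, $K_m(x|X)=K_m(y|X)$ for $m<k$, while $K_k(y|X)-K_k(x|X)\ge c$. By (5),
$$(-1)^{k-1}\big(\log p_a(x|X)-\log p_a(y|X)\big)\ge ca^k-2(e\gamma a)^{k+1}$$
whenever $e\gamma a\le1/2$. Hence there is $a_0=a_0(d,\ell)>0$ such that
$$(-1)^{k-1}\big(p_a(x|X)-p_a(y|X)\big)\ge ca^k\qquad(0\le a\le a_0).$$

Take $\varepsilon=\min(1/5,\,a_0/(4z_0))$ and integrate against $\pi_X$, with $a=(1-t)z$. The integrand is nonnegative for $t\ge1-4\varepsilon$. It is at least $c(\varepsilon'z)^k$ on $[1-4\varepsilon,1-\varepsilon']$, which has mass at least $1/2-e^{-c\lambda}$ by Lemma 3. The interval $[0,1-4\varepsilon]$ contributes at least $-e^{-c\lambda}$. ∎

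The next lemma is a sequential form of Kakutani's argument [12]. Put
$$\delta(X)=\frac12\inf_{s\ge0}\int_{I_\ell(X)}\big(\sqrt{\kappa(x|X)}-s\big)^2dx .$$

**Lemma 5.** *(a) If $\sum_{i=0}^n\delta(X_i)\ge D$ outside a set of lists of $\mu$-probability $P$, then $e^{-H_\ell}\le e^{-D}+\sqrt P$.*

*(b) Suppose that $\kappa(\partial|X)\le1/2$, and that $S,S'\subseteq I_\ell(X)$ both have measure at least $v>0$. If $|\bar p_X(x)-\bar p_X(y)|\ge\sigma$ for all $x\in S$ and $y\in S'$, then $\delta(X)\ge v\sigma^2/(64V)$.*

*Proof.* (a) Let $q$ have reach $\ell$. Since $2\sqrt{\kappa q}=\kappa+q-(\sqrt\kappa-\sqrt q)^2$, the mass of $\sqrt{\kappa q}(\cdot|X)$ on $\mathbb T\cup\{\partial\}$ is at most $1-\delta(X)\le e^{-\delta(X)}$. So $e^{\delta}\sqrt{\kappa q}$ is itself an insertion rule, and
$$\int\sqrt{\mu Q}\,\exp\Big(\sum_{i=0}^n\delta(X_i)\Big)\le1 .$$
Use this bound off the exceptional set, and the Cauchy–Schwarz inequality on it.

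(b) By (7) and $\bar p_X\le1$, the values of $\sqrt\kappa$ on $S$ and on $S'$ differ by at least $\sigma/(2\sqrt{2V})$. Any $s$ is therefore at least half this distance from all the values on one of the two sets. ∎

### A.1 Proof of Theorem 1

Let $M(s)$ be the largest number of points in $[0,s)^d$ with mutual distances at least $1$. Then $M(s)/s^d\to\nu:=2^d\Delta_d/\gamma$. For $\eta d>1$, (4) gives $\log\Xi=\lambda-\gamma\lambda z/2+O(\lambda z^2)$. Since $\lambda z=(2r)^d\lambda^{2-\eta d}$, the stated limit is equivalent to
$$\log(N_1\Xi)=\lambda-(1+o(1))\frac{\lambda z}{2\nu}. \tag{9}$$

**Upper Bound:** We use an averaging argument of the kind found in the theory of finite packings [3]. Let $X$ be acceptable, of length $i$, and extend it periodically to $\mathbb R^d$. Let $s$ be a multiple of $L$.

Translate an optimal configuration in $[0,s)^d$ by a uniform vector in $[0,L)^d$, and delete its points at distance less than $1$ from the extension of $X$. Each point survives with probability $|F(X)|/V$. Adding the points of the extension that lie in $[0,s)^d$ shows that
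$$M(s+L)\ge M(s)\,|F(X)|/V+is^d/V .$$
Dividing by $s^d$ and letting $s\to\infty$ gives $|F(X)|/V\le1-i/(\nu V)$. This proves the bound (2).

With $n_*=\lceil\nu V\rceil$, the expected number of iterations is
$$\frac1\Xi\sum_n\frac{\lambda^n\sigma_n}{n!}\le\frac1\Xi\sum_n\binom{n_*}{n}\Big(\frac\lambda{n_*}\Big)^n=\frac1\Xi\Big(1+\frac\lambda{n_*}\Big)^{n_*}.$$
As $\lambda/n_*\sim z/\nu\to0$, the upper bound in (9) follows.

**Lower Bound:** Fix $\varepsilon\in(0,1)$. Slightly dilating a large optimal configuration, we find a cube of some side $s$ with at least $\nu s^d/(1+\varepsilon)$ points whose distances from each other and from the boundary exceed $1$. Fill disjoint copies of this cube in $\mathbb T$, one after another. There is room for $2\lambda$ points because $V/\lambda\to\infty$. Small perturbations give a positive measure set of acceptable lists of length $\lfloor2\lambda\rfloor$ with
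$$|F(X_i)|\ge V-(1+\varepsilon)i/\nu-s^d\quad\text{for all }i .$$

Let $q$ have reach $1$, with $\mu\le NQ$ almost everywhere. Choose one of these lists such that all its prefixes satisfy this inequality, and put $s_i=q(\partial|X_i)$. As $q(\cdot|X_i)$ is constant on $F(X_i)$, we have $q(x_{i+1}|X_i)\,|F(X_i)|\le1-s_i$. Therefore
$$\sum_{n\le2\lambda}Q(X_n)\prod_{i<n}|F(X_i)|\le\sum_{n\le 2\lambda}s_n\prod_{i<n}(1-s_i)\le1,$$
and so
$$N\Xi\ge\sum_{n\le(1+\varepsilon)\lambda}\frac{\lambda^n}{n!}\prod_{i<n}\frac{|F(X_i)|}V\ge e^\lambda(1-e^{-c\lambda})\exp\Big(-(1+\varepsilon)^4\frac{\lambda z}{2\nu}\Big).$$
Since $\varepsilon$ is arbitrary, (9) follows. ∎

### A.2 Proof of Proposition 1

The joint density of the first $i+1$ points and their times depends on the last point $x$ only through $b_{t_{i+1}}(x|X_i)$. This factor is constant on $I_k(X_i)$. Integrating out the times gives a rule of reach $k$.

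Give the points of a hard-sphere sample independent uniform times, and list them in time order. The timed list has density $z^n/\Xi$. Revealing points in this way is a continuum version of the negative-fields localization of [4]. Put $\beta_t(x|X)=z\,p_{(1-t)z}(x|X)$.

The function $t\mapsto\log\Xi_{(1-t)z}(X(t))$ goes from $\log\Xi$ to $0$. It has derivative $-\int\beta_t\,dx$ between insertions, and jumps by $\log(\beta_t/z)$ at each insertion. Hence
$$\frac{z^n}\Xi=\prod_j\beta_{t_j}(x_j|X_{j-1})\,\exp\Big(-\iint\beta\Big).$$
So the timed list is the pure birth process with rate $\beta$, and its likelihood ratio with respect to Step 1 is $W/\Xi$. This proves the claim about Algorithm 1.

On $F(X)$, define $E=E_t(x|X)$ by $\beta/b=e^{E-w}$. By (5) and Lemma 2, with $a=(1-t)z$,
$$E=(-a)^k\big[K_k(x|X)-K_k(x|X\cap B(x,k))\big]+\sum_{m>k}(-a)^mK_m(x|X).$$
The bracket is nonpositive, and it vanishes if $\operatorname{dist}(x,X)\ge k+1$. Thus
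$$|E|\le\vartheta^k\mathbf 1\{\operatorname{dist}(x,X)<k+1\}+2\vartheta^{k+1}\le1, \tag{10}$$
and $E\le2\vartheta^{k+1}$ when $k$ is even. The indicator has integral at most $n\gamma(k+1)^d$. Writing $E_j$ for the value at the $j$th insertion, we have
$$\log(W/\Xi)=\sum_j(E_j-w)+\iint\beta\,(e^{w-E}-1). \tag{11}$$

(a) Use $\beta\le z$, $4\gamma z\le2\vartheta$ and $e^{w-E}-1\le4(w+|E|)$. Then (10) and (11) give
$$\log(W/\Xi)\le n\big(2\vartheta^{k+1}+2(k+1)^d\vartheta^{k+1}-w\big)+4\lambda(w+2\vartheta^{k+1})\le8\lambda w .$$

(b) Take expectations in (11) under the birth process with rate $\beta$. Since $\mathbb E[n]\le\lambda$,
$$\mathbb E\log(W/\Xi)=\mathbb E\iint\beta\,(E+e^{-E}-1)\le\mathbb E\iint\beta E^2\le C\lambda z^{2k+1}.$$
By Jensen's inequality, the Bhattacharyya distance between the timed laws is at most half of this. Integrating out the times cannot increase it, by the Cauchy–Schwarz inequality. ∎

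### A.3 Proof of Theorem 2

For $\eta d=1$ the result follows from (1) and Theorem 3, which is proved independently below. Assume that $\eta d>1$, so that $z\to0$.

**Upper Bound:** For $\ell<2$ use Theorem 1. Otherwise use Proposition 1(a) with $k=2\lfloor\ell/2\rfloor$.

**Lower Bound:** Increasing $\ell$ if necessary, we may assume that $k=\lfloor\ell\rfloor$ equals the odd number $2\lfloor\ell/2\rfloor+1$. Take $\varepsilon$ from Lemma 4 and $\theta=1/2$, and let $j=\lfloor(1-3\varepsilon/2)\lambda\rfloor$.

Every acceptable $X$ of length $i\le j$ has $|F(X)|\ge|S_2(X)|\ge(1-Cz)V$. Hence $\tau(X)\le1-\varepsilon$, and $X$ is late if $i\ge(1-2\varepsilon)\lambda$. For nonempty $X$, the continuous function $\operatorname{dist}(\cdot,X)$ takes every value in $[0,k+1]$. So $S_1(X)$ has positive measure.

Let $q$ have reach $\ell$, with $\mu\le NQ$ almost everywhere. Integrating over all continuations of a prefix gives $f\le Ng$ almost everywhere. Let $\varrho_i$ be the essential infimum of $Ng/f$ over acceptable lists of length $i$. Then $\varrho_0=N$ and $\varrho_j\ge1$.

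For almost every acceptable $X$ of length $i<j$, we have
$$Ng(X)\,q(x|X)\ge\varrho_{i+1}f(X)\,\kappa(x|X)\quad\text{for almost every }x .$$
The left side is constant on $I_\ell(X)$. On that set we may therefore replace $\kappa(x|X)$ by its essential supremum $\kappa^*$ over $I_\ell(X)$. Integrating in $x$ gives
$$\frac{Ng(X)}{f(X)}\ge\varrho_{i+1}\Big(1-\kappa(\partial|X)+\int_{I_\ell(X)}\big(\kappa^*-\kappa(x|X)\big)\,dx\Big).$$
By Lemma 3, $\varrho_i\ge(1-e^{-c\lambda})\varrho_{i+1}$.

Now suppose that $X$ is late. Since $k$ is odd and $|S_1(X)|>0$, Lemma 4 and (7) give $\kappa^*-\kappa\ge cz^k/V$ on $S_2(X)$. This set has measure at least $V/2$. So $\varrho_i\ge(1+cz^k)\varrho_{i+1}$ for at least $\varepsilon\lambda/3$ values of $i$. Multiplying these inequalities gives
$$N\ge(1-e^{-c\lambda})^\lambda(1+cz^k)^{\varepsilon\lambda/3},$$
and hence $\log N\ge c\lambda z^k$. ∎

### A.4 Proof of Theorem 3

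Let $k=\lfloor\ell\rfloor$. The upper bound follows from Proposition 1(b) if $\eta d>1$, and from (1) if $\eta d=1$. For the lower bound, take $\varepsilon$ from Lemma 4.

**Lemma 6.** *There is a fixed $\theta\in(0,1)$ such that, with $\mu$-probability at least $1-e^{-c\lambda}$, at least $c\lambda$ prefixes $X_i$ are late and satisfy $|S_1(X_i)|\ge c\lambda$ and $|S_2(X_i)|\ge c\lambda$.*

*Proof.* Divide $\mathbb T$ into equal cubes of side between $4k+6$ and $8k+12$. Call a center *lonely* if it is alone in its cube and within distance $1$ of the midpoint.

Given the configuration outside a cube, the configuration inside is Poisson conditioned on acceptability. Both the empty configuration and a lonely center are always acceptable. Their conditional probabilities are thus at least their Poisson probabilities, which are at least $c$ and $cz$, respectively. Expose the cubes in turn and apply the Chernoff bound. Except with probability $e^{-c\lambda}$, there are at least $cV$ empty cubes, at least $c\lambda$ lonely centers, and at most $2\lambda$ centers in all.

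The unit ball at the midpoint of an empty cube lies in $S_2(X_i)$ for every $i$. So, for a suitable $\theta$, all prefixes satisfy $|F(X_i)|\ge|S_2(X_i)|\ge\theta V\ge c\lambda$.

The order of the centers is uniform. By Hoeffding's inequality for sampling without replacement, except with probability $e^{-c\lambda}$, every prefix of length at least $\theta\lambda/2$ contains at least $c\lambda$ lonely centers. The shells with radii $\ell$ and $\ell'$ around these centers are disjoint and lie in $S_1(X_i)$. Thus $|S_1(X_i)|\ge c\lambda$. Every late prefix is long enough for this bound, since $i=\tau z|F(X_i)|\ge\theta\lambda/2$.

It remains to count the late prefixes. A list with $\tau\le1$ has at most $\lambda$ points. By Lemma 3, the probability of stopping at a list with $|F|\ge\theta V$ and $\tau\le1-\varepsilon$ is at most $(\lambda+1)e^{-c\lambda}$. Outside this event as well, $\tau(X_i)$ increases from $0$ to a value above $1-\varepsilon$. While $\tau(X_i)\le1$,
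$$\tau(X_{i+1})-\tau(X_i)=\frac{1+z\,\tau(X_i)\big(|F(X_i)|-|F(X_{i+1})|\big)}{z|F(X_{i+1})|}\le\frac{1+\gamma z_0}{\theta\lambda}.$$
Hence at least $c\lambda$ prefixes are late. ∎

By Lemmas 3, 4 and 5(b), each prefix in Lemma 6 has $\delta(X_i)\ge c\lambda z^{2k}/V=cz^{2k+1}$. Lemma 5(a) now gives
$$e^{-H_\ell}\le\exp(-c\lambda z^{2k+1})+e^{-c\lambda},$$
which implies $H_\ell\ge c\lambda z^{2k+1}$. ∎

### A.5 Proof of Theorem 4

Here $z=(2r)^d$ is fixed, and we take it small enough that $\vartheta\le1/2$. Constants do not depend on $\ell$.

**Upper Bound:** Apply Proposition 1(a) with $k=2\lfloor\log\lambda\rfloor$. Then $\lambda w=O(\lambda^{1-2\log2}\log^d\lambda)\to0$.

**Lower Bound:** We first show that pair correlations decay at most exponentially. Define $p_a(x|X)$ in $\mathbb R^d$ by (5), and put
$$p^\circ=p_z(0|\varnothing),\qquad\rho=zp^\circ,\qquad h(x)=p_z(x|\{0\})/p^\circ-1 .$$
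Then $\rho$ is the density and $h$ is the total correlation function of the infinite hard-sphere gas. Lemma 2 gives $|h(x)|\le C2^{-|x|}$.

The direct correlation function $\varphi$ is defined by the Ornstein–Zernike equation $h=\varphi+\rho\,\varphi*h$. We use its classical expansion $\varphi=\sum_{m\ge0}\rho^m\varphi_m$; see [9, 14]. Here $\varphi_0=-\mathbf 1_{B(0,1)}$. For $m\ge1$, $m!\,\varphi_m(x)$ is the integral over $y_1,\dots,y_m$ of a sum over the two-connected graphs on $\{0,x,y_1,\dots,y_m\}$. Each edge contributes a factor $-1$ if its length is less than $1$, and $0$ otherwise.

In a two-connected graph, $0$ and $x$ lie on a common cycle. So $\varphi_m$ vanishes for $|x|>(m+2)/2$. Moreover $\|\varphi_m\|_1\le C^{m+1}$, with $C$ depending only on $d$. To see this, note that by Lemma 2, $h$ is an $L^1$-valued analytic function of $z$ near $0$, and $\rho=z+O(z^2)$. The Neumann series then makes $\varphi$ analytic in $\rho$, and Cauchy's estimates apply.

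The next lemma uses the link between the decay of $h$ and the complex zeros of $1-\rho\hat\varphi$, which is familiar in liquid state theory [6].

**Lemma 7.** *For every sufficiently small $z>0$ there is $C_1>0$ such that $\int_{|x|\ge\ell}|h|\ge e^{-C_1\ell}$ for all large $\ell$.*

*Proof.* Write $\hat\varphi(\zeta)=\int\varphi(x)e^{\zeta x^{(1)}}dx$, where $x^{(1)}$ is the first coordinate, and put $G=-\hat\varphi_0$. Choose $\alpha>0$ with $\rho G(\alpha)=1$.

As $\rho\to0$, we have $\alpha\to\infty$ and $e^\alpha=\rho^{-1-o(1)}$. The tilted uniform law on the ball concentrates at $x^{(1)}=1$, so $G(\alpha+\omega)/G(\alpha)\to e^\omega$ uniformly for complex $|\omega|\le4$. Also,
$$\sum_{m\ge1}\rho^{m+1}\int|\varphi_m|\,e^{(\alpha+5)|x|}dx\le\sum_{m\ge1}(C\rho)^{m+1}e^{(\alpha+5)(m+2)/2}=\rho^{1/2-o(1)} .$$
Hence $1-\rho\hat\varphi(\alpha+\omega)\to1+e^\omega$ uniformly for $|\omega|\le4$. The limit has a zero of modulus $\pi$. By Hurwitz's theorem, for small $\rho$ there is $\zeta$ with $\rho\hat\varphi(\zeta)=1$ and $|\zeta-\alpha|<4$. Fix such $\rho$ and $\zeta$, and put $\chi=\operatorname{Re}\zeta>0$. Then $\int|\varphi|\,e^{(\chi+1)|x|}<\infty$.

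Let $h_1=h\mathbf 1_{B(0,\ell)}$ and $h_2=h-h_1$. By the Ornstein–Zernike equation,
$$J:=\rho h_2-\rho^2h_2*\varphi=\rho\varphi-\rho h_1+\rho^2h_1*\varphi .$$
The first expression gives $\|J\|_1\le C\|h_2\|_1$. The second gives $\hat J(\zeta)=1$ and $\int|J|\,e^{(\chi+1)|x|}\le Ce^{(\chi+1)\ell}$. Splitting the integral at $|x|=(\chi+2)\ell$, we obtain
$$1\le\int|J|\,e^{\chi|x|}\le Ce^{\chi(\chi+2)\ell}\|h_2\|_1+Ce^{-\ell}.$$
The lemma follows. ∎

By monotonicity it suffices to treat $\ell=\xi\log\lambda/(24C_1)$. Put
$$\sigma=e^{-2C_1\ell}=\lambda^{-\xi/12},\qquad m=\lfloor\lambda^{1-\xi/3}\rfloor,\qquad s=(4C_1+2)\ell .$$
Then $s^d2^{-s}=o(\sigma)$. Let $U=\{x\in\mathbb R^d:\ell\le|x|<s,\ |h(x)|\ge\sigma\}$. The integral in Lemma 7 is at least $\sqrt\sigma$, and the part of it outside $U$ is $O(s^d\sigma)$. Since $h$ is bounded, $|U|\ge\sigma$ for large $\lambda$.

Let $X$ be acceptable, of length at most $m$. Then $|F(X)|\sim V$ and $\tau(X)\to0$, so Lemma 3 gives $\kappa(\partial|X)\le e^{-c\lambda}$. As $e^{-\gamma z}>0.8$, (7) gives $\kappa(x|X)\le2/V$. By (8), $(\log\pi_X)'\le-\lambda/4$ for $t\ge4m/\lambda$, and so $\pi_X([8m/\lambda,1])\le e^{-m}$. By (5), $p_a$ is uniformly Lipschitz in $a\in[0,z]$. Therefore
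$$\bar p_X(x)=p_z(x|X)+O(m/\lambda)=p_z(x|X)+o(\sigma).$$

Call a center $y$ of $X$ *isolated* if no other center lies in $B(y,2s)$. For such $y$ and $x\in y+U$, the only center in $B(x,s)$ is $y$. Since $s=o(L)$, Lemma 2 and (5) give, uniformly,
$$\bar p_X(x)=p^\circ\big(1+h(x-y)\big)+o(\sigma)\ \text{ on }y+U,\qquad\bar p_X=p^\circ+o(\sigma)\ \text{ on }I_s(X).$$
Values on these two sets differ by at least $\sigma/2$. The sets $y+U$ are disjoint subsets of $I_\ell(X)$, and $|I_s(X)|\ge V/2$. If $X$ has at least $m/4$ isolated centers, Lemma 5(b) therefore gives $\delta(X)\ge cm\sigma^3/\lambda$.

Call a center *fresh* if its distance from every earlier center is at least $4s$. Given the past, each of the first $m$ centers fails to be fresh with probability at most $2m\gamma(4s)^d/V=o(1)$. So, except with $\mu$-probability $e^{-cm}$, the list has at least $m$ centers and at most $m/8$ of the first $m$ are not fresh.

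Fresh centers are at least $4s$ apart, so any other center lies in $B(y,2s)$ for at most one fresh $y$. Every prefix of length between $m/2$ and $m$ then has at least $m/4$ isolated centers. Lemma 5(a) applies with
$$D=cm^2\sigma^3/\lambda\ge c\lambda^{1-11\xi/12}\quad\text{and}\quad P=e^{-cm}.$$
Hence $H_\ell\ge\lambda^{1-\xi}$ for large $\lambda$, and (1) completes the proof. ∎

## References

[1] K. Anand, A. Göbel, M. Pappik, and W. Perkins. Perfect sampling for hard spheres from strong spatial mixing. arXiv:2305.02450, 2023.

[2] S. Asakura and F. Oosawa. On interaction between two bodies immersed in a solution of macromolecules. *J. Chem. Phys.*, 22:1255–1256, 1954.

[3] U. Betke, M. Henk, and J. M. Wills. Finite and infinite packings. *J. Reine Angew. Math.*, 453:165–191, 1994.

[4] Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In *Proc. FOCS*, 2022.

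[5] J. W. Evans. Random and cooperative sequential adsorption. *Rev. Mod. Phys.*, 65:1281–1329, 1993.

[6] R. Evans, R. J. F. Leote de Carvalho, J. R. Henderson, and D. C. Hoyle. Asymptotic decay of correlations in liquids and their mixtures. *J. Chem. Phys.*, 100:591–603, 1994.

[7] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins, and L. Schiller. Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. arXiv:2606.28009, 2026.

[8] H. Guo and M. Jerrum. Perfect simulation of the hard disks model by partial rejection sampling. arXiv:1801.07342, 2018.

[9] J.-P. Hansen and I. R. McDonald. *Theory of Simple Liquids*. Academic Press, third edition, 2006.

[10] M. Huber. Spatial birth-death swap chains. *Bernoulli*, 18(3):1031–1041, 2012.

[11] M. Huber. Generating from the Strauss process using stitching. arXiv:2012.08665, 2020.

[12] S. Kakutani. On equivalence of infinite product measures. *Ann. of Math.*, 49:214–224, 1948.

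[13] W. S. Kendall and J. Møller. Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. *Adv. in Appl. Probab.*, 32(3):844–865, 2000.

[14] T. Kuna and D. Tsagkarogiannis. Convergence of density expansions of correlation functions and the Ornstein–Zernike equation. *Ann. Henri Poincaré*, 19:1115–1150, 2018.

[15] S. B. Moka, S. Juneja, and M. R. H. Mandjes. Perfect sampling for Gibbs processes with a focus on hard-sphere models. arXiv:1705.00142. Algorithm numbers refer to the version with this title.

[16] S. B. Moka and D. P. Kroese. Perfect sampling for Gibbs point processes using partial rejection sampling. arXiv:1901.05624, 2019.

[17] A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.*, 118:1151–1261, 2005.

[18] D. Ueltschi. Cluster expansions and correlation functions. *Moscow Math. J.*, 4:511–522, 2004.

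[19] B. Widom. Random sequential addition of hard spheres to a volume. *J. Chem. Phys.*, 44:3888–3894, 1966.
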